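# Nonconvexity Can Make Network Regret Logarithmic in Distributed Constrained Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed online nonconvex optimization is commonly evaluated by a first-order network regret, for which the best known bound over $T$ iterations is $\mathcal O(\sqrt T)$. We ask which losses are responsible for this rate. Strongly convex losses force it, whereas sufficiently nonconvex losses do not. For curved decision sets and time-varying directed graphs, we design a randomized primal–dual algorithm with compressed communication whose expected network regret is $\mathcal O(\log T+\sqrt{N_T})$. Here $N_T\le T$ is the number of iterations that must be removed for the global losses to have a prescribed margin of nonconvexity. The network cumulative constraint violation is $\mathcal O(\sqrt{T\log T})$, and $\mathcal O(\sqrt T)$ under Slater's condition. Lower bounds match the regret bound and the latter violation bound. For compact classes of smooth losses on the ball with adversarial linear terms, we obtain a sharp threshold between minimax regret $\Theta(\log T)$ and $\Theta(\sqrt T)$, which we compute for a localization example.

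## I. Introduction

In distributed online optimization, agents repeatedly choose decisions before seeing their private losses and constraints. For convex losses, the optimal regret in function values has order $\sqrt T$, and strong convexity lowers it to $\log T$ [2], [3]. Time-varying constraints over networks are treated in [4]. A single learner can combine $\mathcal O(\sqrt T)$ regret with $\mathcal O(\sqrt T\log T)$ cumulative violation [5], [6]. Smaller violation is possible in the plane when entire constraint functions are revealed [7].

For nonconvex losses, Lu and Wang [8] introduced a regret based on the first-order optimality condition. Zhang et al. [1] extended it to time-varying constraints and compressed communication. They proved an $\mathcal O(T^{\max\{\theta_1,1-\theta_1\}})$ network regret bound for $\theta_1\in(0,1)$. Their violation bound is $\mathcal O(T^{1-\theta_1/2})$, or $\mathcal O(T^{1-\theta_1})$ under Slater's condition. The criterion has since been used in [9], [10].

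In this literature, nonconvexity is an obstacle, and the aim is to recover the convex rates. Linear losses show that $\sqrt T$ cannot be improved uniformly, but they say nothing about losses that really are nonconvex. This leads to our question: *for which classes of losses is the network regret of [1] actually of order $\sqrt T$?*

Existing logarithmic bounds do not answer it. Those for linear losses on curved sets need a persistent drift [12] or hints [13]. The bound for online variational inequalities in [11] assumes a form of strong monotonicity and evaluates the operator at the comparator, not at the decision. Two ideas are closer to ours. For one fixed operator, failure of the Minty condition is equivalent to the existence of a distribution with negative variational gap [14]. In online classification, a negative term earned by randomization can cancel the stability term of a learner [15], [16]. We earn such a term against changing, unknown losses, around whichever point the learner needs to play.

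Our contributions are the following.

- Theorem 1 gives $\mathcal O(\log T+\sqrt{N_T})$ expected regret for every agent. This is never worse than $\mathcal O(\sqrt T)$. To our knowledge, it is the first bound below $\sqrt T$ for this metric that allows adversarial linear terms. On the decision sets considered here, the violation bound matches that of [1] with $\theta_1=1/2$ under Slater's condition, and improves it from $T^{3/4}$ to $\sqrt{T\log T}$ otherwise.
- Theorem 2 shows that both terms of the regret bound are necessary, and that regret $o(\sqrt T)$ can force violation $\Omega(\sqrt T)$. It also shows that Theorem 1 fails without randomization or without curvature of the decision set.
- Theorem 3 gives a number whose sign separates the classes with minimax regret $\Theta(\log T)$ from those with $\Theta(\sqrt T)$. For quadratic losses, the rate is $\sqrt T$ exactly when some convex combination of the losses is convex.

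Section II states the problem, Section III presents the algorithm and the theorems, Section IV works out an example, and Section V concludes. The Appendix contains the proofs.

**Notations:** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbb B^p$ is the unit ball. The $k$-th component of $x$ is $x(k)$, and $\mathbf e_k$ is the $k$-th basis vector. The symbols $[\cdot]_+$, $\mathbf 1\{\cdot\}$ and $\operatorname{conv}$ denote the componentwise positive part, an indicator, and the convex hull.

## II. Problem Formulation

We use the protocol of [1]. At iteration $t$, agent $i\in[n]$ selects $x_{i,t}\in\mathbb X\subset\mathbb R^p$. It then observes $\nabla f_{i,t}$, $g_{i,t}$ and $\nabla g_{i,t}$ at that point only, where $f_{i,t}$ is its loss and $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$ is its constraint function. It also broadcasts once over a directed graph $\mathcal G_t$. The functions and graphs are arbitrary, but fixed before the run.

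Let $f_t=\frac1n\sum_jf_{j,t}$, and let $g_t$ stack the $g_{j,t}$. The set $\mathcal X_T=\{x\in\mathbb X:g_t(x)\le0,\ t\in[T]\}$ is assumed nonempty for every $T$. The metrics are

$$\mathrm{Reg}_i(T)=\max_{u\in\mathcal X_T}\sum_{t=1}^T\langle\nabla f_t(x_{i,t}),x_{i,t}-u\rangle,\qquad \text{Net-Reg}(T)=\frac1n\sum_{i=1}^n\mathrm{Reg}_i(T),$$

$$\text{Net-CCV}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.$$

**Assumption 1.** The set $\mathbb X$ is closed and convex, with $r\mathbb B^p\subseteq\mathbb X\subseteq\mathbb B^p$ for some $r>0$. For $h(y)=\max_{x\in\mathbb X}\langle y,x\rangle$, the function $h^2/2$ has a Lipschitz gradient $\psi$.

**Assumption 2.** Each $\nabla f_{i,t}$ is $L$-Lipschitz and bounded in norm by $G_1$. Each $g_{i,t}$ is componentwise convex, with subgradient matrices bounded in norm by $G_2$.

**Assumption 3.** The mixing matrices $W_t$ are doubly stochastic. The entry $[W_t]_{ij}$ is at least $w_0>0$ if $i=j$ or $(j,i)$ is an edge of $\mathcal G_t$, and is zero otherwise. For some $B$, the union of any $B$ consecutive graphs is strongly connected.

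**Assumption 4.** The compressor satisfies $\|\mathcal C(x)-x\|\le C_0$ for every input $x$.

**Assumption 5 (Slater's condition).** There are $x_s\in\mathbb X$ and $\varsigma_s>0$ such that every component of every $g_t(x_s)$ is at most $-\varsigma_s$.

Assumption 1 adds a curvature requirement to [1]. After scaling, it covers ellipsoids and $\ell_d$ balls with $1<d\le2$. For the Euclidean ball, $\psi(y)=y$. Assumption 4 covers rounding to integers. A compressor with bounded mean square error, as in [1], can also be used: the sender redraws its output until the squared error is at most twice that bound.

To measure nonconvexity, define

$$\Gamma_f(c,x)=\langle\nabla f(c)-\nabla f(x),x-c\rangle .$$

We call $f$ *monotone at $c$* if $\Gamma_f(c,x)\le0$ for all $x\in\mathbb X$. A convex function is monotone at every point. The *nonconvexity margin* of a class $\mathcal F$ is

$$\Delta(\mathcal F)=\inf_{f\in\operatorname{conv}\mathcal F}\ \min_{c\in\mathbb X}\ \max_{x\in\mathbb X}\Gamma_f(c,x),\qquad \Delta(\emptyset)=\infty .$$

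Adding linear terms to the losses does not change the margin. For a fixed $\delta\in(0,4L]$, let $N_T$ be the smallest number of iterations that must be removed from $[T]$ so that the remaining global losses have margin at least $\delta$.

## III. Distributed Online Primal–Dual Algorithm with Random Probing

### A. Algorithm Description

If a random decision $x$ has mean $c$, then

$$\mathbf E\langle\nabla f(x),x-u\rangle=\langle\mathbf E\nabla f(x),c-u\rangle-\mathbf E\,\Gamma_f(c,x).\tag{1}$$

Dual averaging with stepsize $1/\rho$ controls the first term at a cost of order $1/\rho$ per iteration. To cancel this cost, an agent occasionally *probes* a point where $\Gamma_f(c,\cdot)$ is positive, with probability of order $K/\rho$ for a large constant $K$. Otherwise it plays a point shifted slightly in the opposite direction, which keeps the mean at $c$. Leaving room for this shift near the boundary costs $\mathcal O(K\log T)$ in total.

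The agents must learn where to probe. Let $\nu=\delta/(32L)$, and let $\mathcal U\subset\mathbb X$ be a finite $\nu$-net. Let $\chi(c)$ be the distribution on $\mathcal U$ with weights proportional to $[2\nu-\|c-u\|]_+$. List all maps from $\mathcal U$ to itself as $M_1,\dots,M_J$. The *probing rule* $\pi^k(c)$ is the law of $M_k(u)$ for $u\sim\chi(c)$, and $\mu^k(c)$ is its mean.

Each agent stores a state $z=(y,\beta)\in\mathbb R^p\times\mathbb R$ and scores $\theta\in\mathbb R^J$. At iteration $t$, these determine

$$
\begin{gathered}
\rho=\sqrt{h(y)^2+\beta^2+t+\epsilon^{-2}},\qquad c=\Big(1-\frac K\rho\Big)\frac{\psi(y)}\rho,\qquad q=\frac{rK}{2\rho},\\
w(k)=(1-\nu)\frac{e^{\epsilon\theta(k)}}{\sum_le^{\epsilon\theta(l)}}+\frac\nu J,\qquad b=\frac{c-q\sum_kw(k)\mu^k(c)}{1-q}.
\end{gathered}\tag{2}
$$

**Algorithm 1.** The inputs are $\delta$, $K\ge1$ and $\epsilon\in(0,K^{-2}]$. Initialize $z_{i,1}=0$ and $\theta_{i,1}=0$. At iteration $t$, each agent $i$ performs the following steps. We omit the subscripts $(i,t)$ in steps 1–3.

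1. Compute $\rho,c,q,w,b$ from $(z,\theta)$ by (2).
2. Draw $I=0$ with probability $1-q$, and $I=k\in[J]$ with probability $qw(k)$. Select $x=b$ if $I=0$, and $x\sim\pi^I(c)$ otherwise.
3. Observe $\nabla f(x)$, $g(x)$ and $\nabla g(x)$, and compute
$$v=\epsilon\rho\,\mathbf 1\{I=0\}[g(x)]_+,\qquad d=\Big(-\nabla f(x)-\nabla g(x)^\top v,\ \tfrac14v^\top g(x)\Big),$$
$$s(k)=q\,\mathbf 1\{I=0\}\langle\nabla f(x),\mu^k(c)-c\rangle-\frac{\mathbf 1\{I=k\}}{w(k)}\langle\nabla f(x),x-c\rangle,\quad k\in[J].$$
4. Broadcast $\mathcal C(z_{i,t})$ and $\mathcal C(\theta_{i,t})$, and update
$$z_{i,t+1}=z_{i,t}+\sum_j[W_t]_{ij}\mathcal C(z_{j,t})-\mathcal C(z_{i,t})+d_{i,t},$$
$$\theta_{i,t+1}=\theta_{i,t}+\sum_j[W_t]_{ij}\mathcal C(\theta_{j,t})-\mathcal C(\theta_{i,t})+s_{i,t}.$$

Several components come from earlier work. Step 4 combines distributed dual averaging [17] with average-preserving quantized consensus [18]. The square root in (2) resembles the strategy of [3]. The dual variable follows [1], and the multiplicative growth of $\beta$ adapts the exponential Lyapunov idea of [5]. The scores use importance-weighted exponential weights [19].

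### B. Performance Analysis

**Theorem 1.** *Let Assumptions 1–4 hold and fix $\delta\in(0,4L]$. There are $K$ and $\epsilon$, depending only on $\delta,p,n,\mathbb X$ and the constants in these assumptions, such that Algorithm 1 satisfies, for all $T\ge2$ and $i\in[n]$,*

$$\mathbf E[\mathrm{Reg}_i(T)]\le\mathcal O\big(\log T+\sqrt{N_T}\big),\tag{3}$$

$$\mathbf E[\text{Net-CCV}(T)]=\mathcal O\big(\sqrt{T\log T}\big).\tag{4}$$

*Under Assumption 5 in addition,*

$$\mathbf E[\text{Net-CCV}(T)]=\mathcal O(\sqrt T).\tag{5}$$

*With the rounding compressor, each broadcast at iteration $t$ takes $\mathcal O(\log(t+1))$ bits.*

**Remark 1.** Averaging (3) gives the same bound for Net-Reg. The agents need no shared randomness and do not know $T$, $N_T$ or the loss class. The margin concerns only the global losses, so some local losses may be convex. The price of this generality is that $J$, and hence the hidden constants, can be doubly exponential in $p$. Any list of rules with the properties in Lemma 2 may be used instead. For $\delta$-strongly concave global losses on the ball, the single rule that is uniform on $\{\pm\mathbf e_1\}$ suffices.

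For the next two theorems, let $\mathbb X=\mathbb B^p$ with $p\ge2$. Let $\mathcal F$ be a nonempty class of functions with $L$-Lipschitz gradients, normalized by $\nabla f(0)=0$. Fix $G\ge6L$ and $G_1\ge G+L$, and put

$$\mathcal F_G=\{f+\langle a,\cdot\rangle:f\in\mathcal F,\ \|a\|\le G\}.$$

**Theorem 2.** *Fix $T$ and any algorithm, possibly with unlimited communication and full knowledge of past functions. Each statement below holds for some sequence of losses common to all agents. Constraints are inactive except in (iv).*

*(i) With losses in $\mathcal F_G$, $\mathbf E[\text{Net-Reg}(T)]\ge L\log T$.*

*(ii) For any $N\in[T]$, with $N$ linear losses and all other losses in $\mathcal F_G$, $\mathbf E[\text{Net-Reg}(T)]\ge3L\sqrt N$.*

*(iii) Suppose that some member of $\operatorname{conv}\mathcal F$ is monotone at every point of a segment of length $2\ell$. With losses in $\mathcal F_G$, $\mathbf E[\text{Net-Reg}(T)]\ge L\ell\sqrt T/2$.*

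*(iv) Let $\mathcal F=\{-\frac L2x(2)^2\}$, which has margin $L$, and let $g_{i,t}(x)=x(2)$, which satisfies Assumption 5. With losses in $\mathcal F_G$,*
$$\mathbf E[\text{Net-Reg}(T)+2L\,\text{Net-CCV}(T)]\ge L\sqrt T/2 .$$

*(v) Suppose that the algorithm is deterministic, and fix an agent $i$. With losses in $\mathcal F_G$, $\mathrm{Reg}_i(T)\ge3L\sqrt T$.*

**Remark 2.** Applied to a class with margin at least $\delta$, parts (i) and (ii) show that (3) is optimal in both $T$ and $N_T$. By (iv), the bound (5) cannot be improved while retaining (3). Restricting decisions in (iv) to the half-ball $\{x(2)\le0\}$ forces regret $\Omega(\sqrt T)$ despite a positive margin, so the curvature requirement cannot be dropped. By (v), the individual guarantee (3) needs randomization.

Let $\mathcal R_T(\mathcal F)$ be the minimax expected network regret over problems that satisfy Assumptions 1–4 and have global losses in $\mathcal F_G$. Define

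$$\sigma(\mathcal F)=\sup_{f\in\operatorname{conv}\mathcal F}\ \sup_{c\in\mathbb B^p}\ \inf_{x\in\mathbb B^p\setminus\{c\}}\frac{\langle\nabla f(x)-\nabla f(c),x-c\rangle}{\|x-c\|^2}.\tag{6}$$

**Theorem 3.** *If $\mathcal F$ is compact in $C^2(\mathbb B^p)$, then*

$$\mathcal R_T(\mathcal F)=\begin{cases}\Theta(\log T),&\sigma(\mathcal F)<0,\\ \Theta(\sqrt T),&\sigma(\mathcal F)>0.\end{cases}$$

*If moreover $\mathcal F$ consists of quadratics, then $\mathcal R_T(\mathcal F)=\Theta(\sqrt T)$ when $\operatorname{conv}\mathcal F$ contains a convex function, and $\mathcal R_T(\mathcal F)=\Theta(\log T)$ otherwise.*

**Remark 3.** Curvature thus acts in the opposite direction from the one familiar for regret in function values. With adversarial linear terms, $\|x\|^2$ has rate $\sqrt T$, while $-\|x\|^2$ and every indefinite quadratic have rate $\log T$. The logarithmic rate does not imply faster convergence to stationary points. It reflects the credit that the metric gives to the last term of (1), which is collected in only $\mathcal O(\sqrt T)$ expected probes.

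## IV. Localization Example

We evaluate the threshold analytically for the losses used in the simulation of [1], now on $\mathbb B^p$:

$$f_{i,t}(x)=\tfrac14\big(\|S_i-x\|^2-\|S_i-X_{0,t}\|^2-\tau_{i,t}\big)^2 .$$

Here $S_i$ is a sensor position, $X_{0,t}$ is the target position, and $\tau_{i,t}$ is bounded noise. Suppose that $\sum_iS_i=0$ and that $\frac1n\sum_iS_iS_i^\top$ is $\kappa$ times the identity. Up to an affine function,

$$f_t(x)=\tfrac14\|x\|^4-\tfrac{A_t}2\|x\|^2,\qquad A_t=\|X_{0,t}\|^2+\tfrac1n\textstyle\sum_i\tau_{i,t}-2\kappa .$$

Let $\mathcal F$ consist of these quartics with $A_t$ in an interval $[A_{\min},A_{\max}]$. Since $\|x-c\|\le\|x\|+\|c\|$,

$$\frac{\langle\|x\|^2x-\|c\|^2c,\,x-c\rangle}{\|x-c\|^2}=\frac{\|x\|^2+\|c\|^2}2+\frac{(\|x\|^2-\|c\|^2)^2}{2\|x-c\|^2}\ge\|x\|^2-\|x\|\|c\|+\|c\|^2\ge\frac34\|c\|^2 .$$

Equality holds at $x=-c/2$ when $c\neq0$, and in the limit $x\to0$ when $c=0$. Hence $\sigma(\mathcal F)=3/4-A_{\min}$. The minimax regret for $\mathcal F_G$ is therefore $\Theta(\log T)$ if $A_{\min}>3/4$, and $\Theta(\sqrt T)$ if $A_{\min}<3/4$.

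For instance, let $\kappa\le0.01$ and $|\tau_{i,t}|\le0.01$, and let the target jump arbitrarily within $0.9\le\|X_{0,t}\|\le1$. Then $A_t\ge0.78$, and Algorithm 1 with a small enough $\delta$ has logarithmic network regret. In particular, a positive margin is compatible with interior minimizers.

## V. Conclusions

We showed that a positive nonconvexity margin makes the first-order network regret logarithmic on curved decision sets, even with adversarial linear terms, time-varying constraints and compressed communication. Monotonicity along a single segment restores the rate $\sqrt T$. We have not classified nonquadratic classes with $\sigma(\mathcal F)=0$. Without Slater's condition, a factor $\sqrt{\log T}$ remains between our upper and lower violation bounds.

## Appendix

### A. Useful Lemmas

The symbol $C$ denotes constants that may change from line to line. They depend only on $\delta,p,n,\mathbb X$ and the constants in Assumptions 1–4, and **never on $K$ or $\epsilon$**. Constants $C'$ may also depend on $K$, $\epsilon$ and $\varsigma_s$. We take $\epsilon$ below finitely many thresholds of the first kind. Since $K\ge1$ and $\epsilon K^2\le1$, the quantities in (2) satisfy

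$$\rho\ge\max\{\sqrt t,1/\epsilon\}\ge K^2,\qquad q\le\tfrac12,\qquad q^2\le1/\rho,\qquad \epsilon q\le1/\rho.\tag{7}$$

Let $P=(1-q)\delta_b+q\sum_kw(k)\pi^k(c)$ be the law of the decision, where $\delta_b$ is a point mass. Its mean is $c$. A bar on $\rho,c,q,w,b,P$ denotes the value computed from the averaged pair $(\bar z_t,\bar\theta_t)$. Every other bar denotes an average over agents. We write $\mathbf E_t$ for expectation given the history before the draws of iteration $t$.

We use one cited result. Under Assumption 3, there are $\tau>0$ and $\lambda\in(0,1)$, depending only on $n,w_0,B$, such that $|[W_t\cdots W_l]_{ij}-1/n|\le\tau\lambda^{t-l}$ for all $t\ge l$ ([20]; see [1, Lemma 2]).

**Lemma 1.** *Let $Z_{i,1}=0$ and $Z_{i,t+1}=Z_{i,t}+\sum_j[W_t]_{ij}\mathcal C(Z_{j,t})-\mathcal C(Z_{i,t})+Y_{i,t}$. Then $\bar Z_{t+1}=\bar Z_t+\bar Y_t$, and*

$$\max_i\|Z_{i,t}-\bar Z_t\|\le C\sum_{l<t}\lambda^{t-l}\big(1+\max_j\|Y_{j,l}\|\big).$$

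*Proof.* The first claim holds because the columns of $W_t$ sum to one. Write $Z_{i,t+1}=\sum_j[W_t]_{ij}Z_{j,t}+\tilde Y_{i,t}$, where $\|\tilde Y_{i,t}\|\le\|Y_{i,t}\|+2C_0$. With empty products equal to the identity,

$$Z_{i,t}-\bar Z_t=\sum_{l<t}\sum_j\big([W_{t-1}\cdots W_{l+1}]_{ij}-1/n\big)\tilde Y_{j,l}.$$

The cited estimate gives the second claim. ∎

If $\nabla f$ is $L$-Lipschitz, then $|\Gamma_f|\le4L$, and $\Gamma_f$ is $4L$-Lipschitz in each argument, because $\mathbb X$ has diameter at most $2$. Put $\Gamma_f^k(c)=\mathbf E_{x\sim\pi^k(c)}\Gamma_f(c,x)$.

**Lemma 2.** *Each map $c\mapsto\pi^k(c)$ is $C$-Lipschitz in $\ell_1$. If a class $\mathcal F$ has $L$-Lipschitz gradients and $\Delta(\mathcal F)\ge\delta$, then there is a probability vector $w^*$ such that*

$$\sum_kw^*(k)\Gamma_f^k(c)\ge\delta/2\qquad\text{for all }f\in\mathcal F,\ c\in\mathbb X .$$

*Proof.* The weights defining $\chi(c)$ are Lipschitz and sum to at least $\nu$, which gives the first claim.

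Fix $u\in\mathcal U$. The vectors $(\Gamma_f(u,x))_{x\in\mathcal U}$, for $f\in\operatorname{conv}\mathcal F$, form a bounded convex set. Each has a component of at least $\delta-4L\nu$. By the minimax theorem, some distribution $\Pi_u$ on $\mathcal U$ satisfies $\mathbf E_{x\sim\Pi_u}\Gamma_f(u,x)\ge\delta-4L\nu$ for all $f\in\mathcal F$.

Set $w^*(k)=\prod_u\Pi_u(M_k(u))$. The mixture $\sum_kw^*(k)\pi^k(c)$ draws $u\sim\chi(c)$ and then $x\sim\Pi_u$. Since $\|u-c\|\le2\nu$, the resulting expectation of $\Gamma_f(c,x)$ is at least $\delta-12L\nu\ge\delta/2$. ∎

Write $\rho_t(z)$ for $\rho$ in (2), and define the potential $\Phi_t(z)=\rho_t(z)-K\log\rho_t(z)$.

**Lemma 3.** *We have $c,b\in\mathbb X$ and $\|b-c\|\le4q$. The function $\rho_t$ is $1$-Lipschitz, and $0\le\rho_{t+1}-\rho_t\le1/(2\rho_t)$. Moreover, $\nabla_y\Phi_t=c$, $|\partial_\beta\Phi_t|\le1$, and*

$$\|\nabla\Phi_t(z')-\nabla\Phi_t(z)\|\le C\|z'-z\|/\rho_t(z)\qquad\text{for all }z,z'.\tag{8}$$

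*Proof.* Subgradients of $h$ lie in $\mathbb X$, so $\psi(y)\in h(y)\mathbb X$ and $c\in(1-K/\rho)\mathbb X$. For $\mu=\sum_kw(k)\mu^k(c)$, we have $-q\mu\in(q/r)\mathbb X=\frac K{2\rho}\mathbb X$. Therefore

$$c-q\mu\in\Big(1-\frac K{2\rho}\Big)\mathbb X\subseteq(1-q)\mathbb X,$$

which gives $b\in\mathbb X$. Also, $\|b-c\|=\frac q{1-q}\|c-\mu\|\le4q$.

The bound on $\rho_{t+1}-\rho_t$ follows from $\rho_{t+1}^2-\rho_t^2=1$. Next, $\nabla\rho_t=\Psi/\rho_t$, where $\Psi(z)=(\psi(y),\beta)$ is Lipschitz and $\|\Psi\|\le\rho_t$. Thus $\rho_t$ is $1$-Lipschitz. With primes denoting values at $z'$,

$$\Big\|\frac{\Psi'}{\rho'}-\frac\Psi\rho\Big\|\le\frac{\|\Psi'-\Psi\|+|\rho'-\rho|}{\rho},\qquad\Big|\frac K{\rho'}-\frac K\rho\Big|\le\frac{|\rho'-\rho|}\rho .$$

The remaining claims follow from $\nabla\Phi_t=(1-K/\rho_t)\Psi/\rho_t$. ∎

Let $\phi_{i,t}(x)=\|[g_{i,t}(x)]_+\|$. This function is convex and has a subgradient of norm at most $G_2$ at every point, so it is $G_2$-Lipschitz. It vanishes on $\mathcal X_t$, so it is at most $2G_2$. Define

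$$\hat\phi_{i,t}=\mathbf 1\{I_{i,t}=0\}\phi_{i,t}(x_{i,t}),\qquad\hat\phi_t=\max_i\hat\phi_{i,t},\qquad U_t=\frac\epsilon n\sum_i\rho_{i,t}\hat\phi_{i,t}^2,$$

$$e_t=\max_i\|z_{i,t}-\bar z_t\|,\qquad D_t=1+\max_i\|d_{i,t}\|,\qquad\zeta_t=\frac{e_t^2+D_t^2}{\bar\rho_t},$$

$$Q_T=\sum_{t\le T}U_t,\qquad H_T=\sum_{t\le T}\frac1{\bar\rho_t}.$$

Note that $\bar\beta_{t+1}=\bar\beta_t+U_t/4$, that $H_T\le2\sqrt T$, and that both $1/\bar\rho_t$ and $e_t/\bar\rho_t$ are at most $\zeta_t$.

**Lemma 4.** *On every sample path, $\max\{e_t,D_t\}\le C\epsilon\bar\rho_t\le\bar\rho_t/2$. In particular, $\bar\rho_t/2\le\rho_{i,t}\le3\bar\rho_t/2$. Furthermore,*

$$\sum_{t\le T}\zeta_t\le C(H_T+\epsilon Q_T),\qquad\sum_{t\le T}\frac{e_t}{\bar\rho_t}\le CH_T+C\sum_{t\le T}\hat\phi_t.\tag{9}$$

*Proof.* Step 3 and $\hat\phi_t\le2G_2$ give

$$D_t\le C\big(1+\epsilon\max_i\rho_{i,t}\hat\phi_{i,t}\big).\tag{10}$$

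We have $e_1=0$. Suppose that $e_l\le\bar\rho_l/2$ for all $l\le t$. Then $\rho_{i,l}\le3\bar\rho_l/2$, so (7) and (10) give $D_l\le C_1\epsilon\bar\rho_l$. By Lemmas 1 and 3, $|\bar\rho_{l+1}-\bar\rho_l|\le D_l$. For small $\epsilon$, it follows that

$$\bar\rho_{l+1}\ge\sqrt\lambda\,\bar\rho_l\qquad(l\le t).\tag{11}$$

Lemma 1 now yields

$$e_{t+1}\le CC_1\epsilon\,\bar\rho_{t+1}\sum_{l\le t}\lambda^{(t+1-l)/2}\le C_2\epsilon\bar\rho_{t+1}.$$

The constants $C_1,C_2$ do not depend on $t$. Taking $\epsilon\max\{C_1,C_2\}\le1/2$ closes the induction.

For $m\in\{1,2\}$, Lemma 1, the Cauchy–Schwarz inequality and (11) give

$$\frac{e_t^m}{\bar\rho_t}\le C\sum_{l<t}\lambda^{(t-l)/2}\frac{D_l^m}{\bar\rho_l}.$$

By (10), $D_t^2/\bar\rho_t\le C(1/\bar\rho_t+\epsilon U_t)$ and $D_t/\bar\rho_t\le C(1/\bar\rho_t+\hat\phi_t)$. Summing over $t$ proves (9). ∎

**Lemma 5.** *We have*

$$\|c_{i,t}-\bar c_t\|\le Ce_t/\bar\rho_t\le C\epsilon,\qquad|q_{i,t}-\bar q_t|\le C/\bar\rho_t,\qquad q_{i,t}\le2\bar q_t.\tag{12}$$

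*If a scalar or vector function $\varphi$ on $\mathbb X$ is bounded by $C$ and is $C$-Lipschitz, then*

$$\|\mathbf E_{P_{i,t}}\varphi-\mathbf E_{\bar P_t}\varphi\|\le C\zeta_t.\tag{13}$$

*Proof.* The first and third bounds in (12) follow from (8) and Lemma 4. For the second, $|q_{i,t}-\bar q_t|\le Ke_t/\bar\rho_t^2\le CK\epsilon/\bar\rho_t$, and $K\epsilon\le1$.

Every component of $s_{i,t}$ is at most $2G_1J/\nu$ in absolute value. Lemma 1 therefore gives $\|\theta_{i,t}-\bar\theta_t\|\le C$, so $\|w_{i,t}-\bar w_t\|_1\le C\epsilon$. With Lemma 2, (12) and (7), this yields

$$\Big\|q_{i,t}\sum_kw_{i,t}(k)\pi^k(c_{i,t})-\bar q_t\sum_k\bar w_t(k)\pi^k(\bar c_t)\Big\|_1\le\frac C{\bar\rho_t}+C\epsilon\bar q_t\le\frac C{\bar\rho_t}.$$

Since $q\le1/2$, the formula for $b$ then gives $\|b_{i,t}-\bar b_t\|\le C\zeta_t$. These two estimates and (12) imply (13). ∎

Let $a_t=\frac1n\sum_j\nabla f_{j,t}(x_{j,t})$ be the average of the observed gradients.

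**Lemma 6.** *On every sample path and for every $u\in\mathcal X_T$,*

$$\sum_{t\le T}\langle a_t,\bar c_t-u\rangle+\frac{Q_T}4-\frac1n\sum_{t\le T}\sum_iv_{i,t}^\top g_{i,t}(u)\le CH_T+2K\log T+C'.\tag{14}$$

*Proof.* Put $V_t=\Phi_t(\bar z_t)-\langle\bar y_t,u\rangle$. Since $\rho_t(\bar z_{t+1})\ge\bar\rho_t-D_t\ge\bar\rho_t/2$, Lemma 3 gives $\Phi_{t+1}(\bar z_{t+1})-\Phi_t(\bar z_{t+1})\le1/\bar\rho_t$. Expanding $\Phi_t(\bar z_t+\bar d_t)$ by (8), we obtain

$$V_{t+1}-V_t\le-\langle a_t,\bar c_t-u\rangle-\frac1n\sum_iv_{i,t}^\top\nabla g_{i,t}(x_{i,t})(\bar c_t-u)+\frac{U_t}4+C\zeta_t .$$

By convexity,

$$v_{i,t}^\top\nabla g_{i,t}(x_{i,t})(x_{i,t}-u)\ge\epsilon\rho_{i,t}\hat\phi_{i,t}^2-v_{i,t}^\top g_{i,t}(u).$$

If $v_{i,t}\ne0$, then $x_{i,t}=b_{i,t}$, so $\|x_{i,t}-\bar c_t\|\le C(K+e_t)/\bar\rho_t$. Young's inequality and $\epsilon K^2\le1$ give

$$G_2\|v_{i,t}\|\|x_{i,t}-\bar c_t\|\le\frac\epsilon4\rho_{i,t}\hat\phi_{i,t}^2+C\epsilon\frac{K^2+e_t^2}{\bar\rho_t}\le\frac\epsilon4\rho_{i,t}\hat\phi_{i,t}^2+C\zeta_t .$$

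Combining the last three displays,

$$V_{t+1}-V_t\le-\langle a_t,\bar c_t-u\rangle-\frac{U_t}2+\frac1n\sum_iv_{i,t}^\top g_{i,t}(u)+C\zeta_t.\tag{15}$$

We have $V_1\le C'$. Since $\langle y,u\rangle\le h(y)\le\rho$, we also have $V_{T+1}\ge-K\log\bar\rho_{T+1}$. To bound this logarithm, note that $\sqrt{\bar\rho_{t+1}}-\sqrt{\bar\rho_t}\le D_t/\sqrt{\bar\rho_t}\le1+\zeta_t$. By (9),

$$\sqrt{\bar\rho_{T+1}}\le C'T(1+Q_T).\tag{16}$$

Hence $K\log\bar\rho_{T+1}\le2K\log T+Q_T/8+C'$. Sum (15), apply (9), and take $\epsilon$ small enough that the resulting term $C\epsilon Q_T$ is at most $Q_T/8$. ∎

The last lemma bounds the gain from probing. Define $\gamma_t\in\mathbb R^J$ by $\gamma_t(k)=\Gamma^k_{f_t}(\bar c_t)$.

**Lemma 7.** *We have*

$$\mathbf E\sum_{t\le T}\bar q_t\langle\bar w_t,\gamma_t\rangle\ge\Big(\frac{r\delta K}8-C\Big)\mathbf EH_T-C'\big(1+\sqrt{N_T}\big).$$

*Proof.* Omitting the subscripts $(i,t)$,

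$$\mathbf E_ts(k)=q(1-q)\langle\nabla f(b),\mu^k(c)-c\rangle-q\,\mathbf E_{x\sim\pi^k(c)}\langle\nabla f(x),x-c\rangle .$$

Since $\|b-c\|\le4q$, this differs from $q\Gamma_f^k(c)$ by at most $Cq^2$. The quantity $\Gamma_f^k(c)$ is $C$-Lipschitz in $c$ and linear in $f$. Averaging over agents and using (7) and (12) gives

$$\|\mathbf E_t\bar s_t-\bar q_t\gamma_t\|_\infty\le C/\bar\rho_t .$$

Also, $\|s_{i,t}\|_\infty$ is always at most $C$, and is at most $Cq_{i,t}$ when $I_{i,t}=0$. Thus $\epsilon\,\mathbf E_t\|\bar s_t\|_\infty^2\le C\epsilon\bar q_t\le C/\bar\rho_t$.

Let $w^*$ be given by Lemma 2 for the global losses that remain after removing $N_T$ iterations. This vector is deterministic. Let $\tilde w_t$ be the probability vector proportional to $(e^{\epsilon\bar\theta_t(k)})_k$. For small $\epsilon$, we have $\epsilon\|\bar s_t\|_\infty\le1$. Applying $e^x\le1+x+x^2$ to the increments of $\log\sum_ke^{\epsilon\bar\theta_t(k)}$ gives

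$$\sum_{t\le T}\langle w^*-\tilde w_t,\bar s_t\rangle\le\frac{\log J}\epsilon+\epsilon\sum_{t\le T}\|\bar s_t\|_\infty^2 .$$

Taking expectations,

$$\mathbf E\sum_{t\le T}\bar q_t\langle w^*-\tilde w_t,\gamma_t\rangle\le C'+C\,\mathbf EH_T .$$

Next, $|\langle\bar w_t-\tilde w_t,\gamma_t\rangle|\le8L\nu=\delta/4$. The quantity $\langle w^*,\gamma_t\rangle$ is at least $\delta/2$ on retained iterations and at least $-4L$ on removed ones. Since $\bar q_t\le K/(2\sqrt t)$, the sum of $\bar q_t$ over removed iterations is at most $K\sqrt{N_T}$. Finally, $\sum_{t\le T}\bar q_t=rKH_T/2$. These facts together prove the lemma. ∎

### B. Proof of Theorem 1

*(i) Regret.* Fix $i$ and put $\omega_t=a_t-\nabla f_t(x_{i,t})$. Since $\|u\|\le1$ on $\mathcal X_T$,

$$\mathrm{Reg}_i(T)\le\sum_t\big(\langle\nabla f_t(x_{i,t}),x_{i,t}\rangle-\langle a_t,\bar c_t\rangle\big)+\Big\|\sum_t\omega_t\Big\|+\max_{u\in\mathcal X_T}\sum_t\langle a_t,\bar c_t-u\rangle.\tag{17}$$

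By (13), the conditional expectation of a summand in the first term is within $C\zeta_t$ of $\mathbf E_{\bar P_t}\langle\nabla f_t(x),x-\bar c_t\rangle$. Since $\bar P_t$ has mean $\bar c_t$,

$$\mathbf E_{\bar P_t}\langle\nabla f_t(x),x-\bar c_t\rangle=-\mathbf E_{\bar P_t}\Gamma_{f_t}(\bar c_t,x)\le-\bar q_t\langle\bar w_t,\gamma_t\rangle+16L\bar q_t^2 .$$

By (7), the last summand is at most $C\zeta_t$.

For the second term, (13) gives $\|\mathbf E_t\omega_t\|\le C\zeta_t$. The vector $\omega_t$ is bounded, and on the event that no agent probes, its value is determined by the history. The complementary event has conditional probability at most $2n\bar q_t$. Hence $\mathbf E_t\|\omega_t-\mathbf E_t\omega_t\|^2\le CK/\bar\rho_t$. Orthogonality of martingale differences gives

$$\mathbf E\Big\|\sum_t\omega_t\Big\|\le C\,\mathbf E\sum_t\zeta_t+\sqrt{CK\,\mathbf EH_T}\le C\,\mathbf E\sum_t\zeta_t+\mathbf EH_T+C'.$$

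For the third term, $v_{i,t}^\top g_{i,t}(u)\le0$ on $\mathcal X_T$. Lemma 6 therefore bounds it by $CH_T-Q_T/4+2K\log T+C'$.

Substitute these bounds into (17), and apply (9) and Lemma 7. For a constant $C_*$ independent of $K$ and $\epsilon$,

$$\mathbf E[\mathrm{Reg}_i(T)]\le\Big(C_*-\frac{r\delta K}8\Big)\mathbf EH_T+\Big(C_*\epsilon-\frac14\Big)\mathbf EQ_T+2K\log T+C'\big(1+\sqrt{N_T}\big).$$

Choose $K=\max\{1,8C_*/(r\delta)\}$. Then choose $\epsilon\le\min\{K^{-2},1/(4C_*)\}$ below the earlier thresholds. The first two terms are nonpositive, which proves (3).

*(ii) Violation.* By Lemma 3 and (12), $\mathbf E_t\|x_{i,t}-b_{j,t}\|\le C(K+e_t)/\bar\rho_t$. Since $q_{j,t}\le1/2$, we have $\phi_{j,t}(b_{j,t})\le2\mathbf E_t\hat\phi_{j,t}$. Using $\|[g_t(x)]_+\|\le\sum_j\phi_{j,t}(x)$, Lipschitz continuity and (9), we obtain

$$\mathbf E[\text{Net-CCV}(T)]\le C'\sqrt T+C\,\mathbf E\sum_{t\le T}\hat\phi_t.\tag{18}$$

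Since $|\langle a_t,\bar c_t-u\rangle|\le2G_1$, Lemma 6 gives, on every path and for every $u\in\mathcal X_T$,

$$\frac{Q_T}4-\frac1n\sum_{t\le T}\sum_iv_{i,t}^\top g_{i,t}(u)\le C'T.\tag{19}$$

In particular, $\bar\beta_{T+1}=Q_T/4\le C'T$. On the other hand, $U_t\ge\epsilon\bar\rho_t\hat\phi_t^2/(2n)$ and $\bar\rho_t\ge(1+\bar\beta_t)/2$, so

$$1+\bar\beta_{t+1}\ge(1+\bar\beta_t)\Big(1+\frac{\epsilon\hat\phi_t^2}{16n}\Big).$$

Taking logarithms and using $\hat\phi_t\le2G_2$ yields $\sum_{t\le T}\hat\phi_t^2\le C'\log T$. The Cauchy–Schwarz inequality and (18) prove (4).

*(iii) Slater's condition.* Under Assumption 5,

$$-v_{i,t}^\top g_{i,t}(x_s)\ge\varsigma_s\|v_{i,t}\|\ge\varsigma_s\epsilon\sqrt t\,\hat\phi_{i,t}.$$

Taking $u=x_s$ in (19) gives $\sum_{t\le T}\sqrt t\,\hat\phi_t\le C'T$ for every $T$. Hence $\sum_{T/2<t\le T}\hat\phi_t\le C'\sqrt T$. Summing over dyadic ranges and applying (18) proves (5).

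*(iv) Bits.* By (16) and (19), $\bar\rho_t\le C't^4$. Since $h(y)\ge r\|y\|$, we have $\|z_{i,t}\|\le\rho_{i,t}/r\le C't^4$. Lemma 1 gives $\|\theta_{i,t}\|\le Ct$. Each rounded component therefore takes $\mathcal O(\log(t+1))$ bits. ∎

### C. Proof of Theorem 2

Parts (i)–(iv) use a common construction. The use of orthogonal steps goes back to [3]. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, fix $u_1$, and set

$$u_{t+1}=u_t+\xi_t\eta_to_t,\qquad\nabla f_t(x)=F_t(x)-3L\xi_to_t .$$

The step $\eta_t\ge0$ and the unit vector $o_t$ depend only on earlier signs. The field $F_t$ depends on earlier signs and possibly on a fresh independent draw. In every case below, $u_{T+1}\in\mathcal X_T$.

Use $u_{T+1}$ as the comparator. Its conditional mean at the end of iteration $t$ is $u_{t+1}$, and $\xi_t$ is independent of $(x_{i,t},F_t,u_t,\eta_t,o_t)$. Therefore, for every agent,

$$\mathbf E[\mathrm{Reg}_i(T)]\ge\sum_{t\le T}\mathbf E\big[\langle F_t(x_{i,t}),x_{i,t}-u_t\rangle+3L\eta_t\big].\tag{20}$$

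The losses do not depend on the decisions. After averaging over agents, a lower bound in expectation thus holds for some fixed loss sequence. Since $\|\nabla f\|\le L$ for $f\in\operatorname{conv}\mathcal F$, all linear terms below have norm at most $6L$.

*(i)* Fix $f\in\mathcal F$, and let $F_t(x)=\nabla f(x)-\nabla f(u_t)-2Lu_t$. For $x\in\mathbb B^p$,

$$\langle F_t(x),x-u_t\rangle\ge-L\|x-u_t\|^2-2L\langle u_t,x-u_t\rangle=-L(\|x\|^2-\|u_t\|^2)\ge-L(1-\|u_t\|^2).\tag{21}$$

Take $u_1=0$, $o_t\perp u_t$ and $\eta_t^2=1/(t(t+1))$. Then $1-\|u_t\|^2=1/t$ and $3\eta_t\ge2/t$. Each summand in (20) is at least $L/t$.

*(ii)* Again take $u_1=0$ and $o_t\perp u_t$. For $t\le N$, let $F_t=0$ and $\eta_t=N^{-1/2}$. These iterations contribute $3L\sqrt N$, and $\|u_{N+1}\|=1$. Afterwards, let $\eta_t=0$ and use the field from (i). By (21), the remaining summands are nonnegative.

*(iii)* Let $\tilde f\in\operatorname{conv}\mathcal F$ be monotone along the segment. Draw $f^{(t)}\in\mathcal F$ independently with mean $\tilde f$, and set $F_t(x)=\nabla f^{(t)}(x)-\nabla\tilde f(u_t)$. Start at the midpoint, and let $o_t$ be the direction of the segment. Take $\eta_t=\ell/\lceil\sqrt{2T}\rceil$ until the walk reaches an endpoint, and $\eta_t=0$ afterwards.

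By monotonicity, the inner products in (20) have nonnegative expectation. Since $\mathbf E\|u_{T+1}-u_1\|^2\le\ell^2/2$, the walk stops with probability at most $1/2$. Thus

$$3L\sum_{t\le T}\mathbf E\eta_t\ge\frac{3L\ell T}{2\lceil\sqrt{2T}\rceil}\ge\frac{L\ell\sqrt T}2 .$$

*(iv)* Use the walk from (iii) on $[-\mathbf e_1,\mathbf e_1]\subset\mathcal X_T$, with $F_t(x)=-L(x(2)+1)\mathbf e_2$. Then

$$\langle F_t(x),x-u_t\rangle=-L(x(2)+1)x(2)\ge-2L[x(2)]_+ .$$

The claim follows from (20) and the last display in (iii) with $\ell=1$.

*(v)* Fix $f\in\mathcal F$ and simulate the deterministic algorithm in advance. At iteration $t$, choose a unit vector $o_t\perp\sum_{l<t}o_l$ with $\langle o_t,x_{i,t}\rangle\ge0$. Let $f_t=f+\langle3Lo_t-\nabla f(x_{i,t}),\cdot\rangle$. Then $\nabla f_t(x_{i,t})=3Lo_t$, so

$$\mathrm{Reg}_i(T)\ge3L\Big\|\sum_{t\le T}o_t\Big\|=3L\sqrt T.\qquad∎$$

### D. Proof of Theorem 3

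Theorem 1 and Theorem 2(i) always give $L\log T\le\mathcal R_T(\mathcal F)\le\mathcal O(\sqrt T)$.

*(i)* Let $\sigma(\mathcal F)<0$. The closed convex hull $\mathcal K$ of $\mathcal F$ in the Banach space $C^2(\mathbb B^p)$ is compact. Replacing $f$ by $f'$ changes the quotient in (6) by at most $\sup_x\|\nabla^2f(x)-\nabla^2f'(x)\|$, so $\sigma(\mathcal K)=\sigma(\mathcal F)<0$. The continuous function $(f,c)\mapsto\max_x\Gamma_f(c,x)$ is therefore positive on the compact set $\mathcal K\times\mathbb B^p$. Hence $\Delta(\mathcal F_G)=\Delta(\mathcal F)>0$, and Theorem 1 applies with $\delta=\Delta(\mathcal F)$ and $N_T=0$.

*(ii)* Let $\sigma(\mathcal F)>0$. There are $f\in\operatorname{conv}\mathcal F$, $c_0\in\mathbb B^p$ and $\sigma_0>0$ such that $\Gamma_f(c_0,x)\le-\sigma_0\|x-c_0\|^2$ for all $x$. Up to sign, the directions from $c_0$ into the ball are dense in the sphere. Letting $x\to c_0$ thus shows that every eigenvalue of $\nabla^2f(c_0)$ is at least $\sigma_0$. Consequently, for some $\varrho>0$, $f$ is convex on the part of the ball within distance $\varrho$ of $c_0$.

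Let $c\in\mathbb B^p$ satisfy $\|c-c_0\|\le\min\{\varrho,\sigma_0\varrho^2/(4L)\}$. If $\|x-c_0\|\le\varrho$, then $\Gamma_f(c,x)\le0$ by convexity. Otherwise,

$$\Gamma_f(c,x)\le-\sigma_0\varrho^2+4L\|c-c_0\|\le0 .$$

So $f$ is monotone at every such $c$. These points contain a segment, and Theorem 2(iii) applies.

*(iii)* For a quadratic, the infimum in (6) equals the smallest eigenvalue of its Hessian at every $c$. The convex hull of the Hessians is compact, so the supremum is attained. Thus $\sigma(\mathcal F)\ge0$ exactly when $\operatorname{conv}\mathcal F$ contains a convex function. In that case Theorem 2(iii) applies, and otherwise part (i) does. ∎
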